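# A Short Proof of the Constructive Criterion for Markov Equivalence of MAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal ancestral graphs (MAGs) describe the conditional independencies that remain observable under latent confounding and selection. Wienöbst, Bannach and Liśkiewicz [UAI 2022] characterized when two MAGs describe the same independencies, by three conditions that can be tested in cubic time. Their proof delegates the hard direction to a theorem of Spirtes and Richardson, whose proof is long. We prove the criterion directly from the definitions, for all MAGs, including those with undirected edges. Apart from two elementary facts about a single graph, the argument needs two lemmas and the choice of a path of minimum weight. The main simplification is to split a collider path at a vertex that has no child on it, which removes the need to analyze how discriminating paths overlap. The criteria of Spirtes and Richardson and of Zhao, Zheng and Liu follow as well.

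## 1 INTRODUCTION

Conditional independencies usually do not single out one causal graph. Graphs that imply the same independencies are called *Markov equivalent*, and recognizing them is a basic step in deciding what observations reveal about causal structure. For directed acyclic graphs, it suffices to compare adjacencies and unshielded colliders [Verma and Pearl, 1990, Frydenberg, 1990].

When some variables are hidden or the sample is selected, one works with the maximal ancestral graphs of Richardson and Spirtes [2002]. Here certain shielded colliders matter too. Spirtes and Richardson [1997] identified them by means of discriminating paths, in what is known as the *SRC*. Wienöbst et al. [2022] turned this into the *constructive-SRC*, which underlies their $O(n^3)$ equivalence test for graphs on $n$ vertices. Their derivation is brief because it assumes the SRC. A complete proof along this route must also show that the discriminating paths on a shortest connecting path can be ordered without circular dependencies, and then carry out an induction over that order.

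This paper gives a complete proof that needs no such order and assumes no earlier result. One lemma says that if two graphs satisfying the criterion disagree about the last collider of a path, that vertex can be bypassed. We use it twice: to transfer collider paths from one graph to the other, and to transfer the ancestral relations that keep a path open.

## 2 PRELIMINARIES

Graphs are finite, have no loops, and have at most one edge between two vertices. An edge is directed ($u\to v$), bidirected ($u\leftrightarrow v$) or undirected ($u-v$). Each end of an edge is an *arrowhead* or a *tail*, and $u\ast\!\!\to v$ stands for $u\to v$ or $u\leftrightarrow v$. If $u\to v$, then $u$ is a *parent* of $v$ and $v$ is a *child* of $u$. If $u=v$ or $u\to\dots\to v$, then $u$ is an *ancestor* of $v$ and $v$ is a *descendant* of $u$. We write $An_G(S)$ for the ancestors of vertices in $S$ and $De_G(v)$ for the descendants of $v$.

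A *path* $\pi$ is a sequence of at least two distinct vertices in which consecutive vertices are adjacent. Its part between $u$ and $v$ is $\pi(u,v)$. A *shortening* of $\pi$ is a subsequence that is a path with the same endpoints; it is *proper* if it differs from $\pi$.

An inner vertex of $\pi$ is a *collider* if both of its edges on $\pi$ have an arrowhead at it. All other vertices, including the endpoints, are *non-colliders*. On a *collider path* every inner vertex is a collider, so a single edge qualifies. An *unshielded collider* is a collider path with three vertices whose endpoints are nonadjacent.

For $x,y\notin Z$, a path between $x$ and $y$ is *$m$-connecting given $Z$* if none of its non-colliders is in $Z$ and all its colliders are in $An(Z)$. If there is no such path, $Z$ *$m$-separates* $x$ and $y$.

**Ancestral Graphs.** A graph is *ancestral* if it has the following two properties.

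- **(A1)** If $u\ast\!\!\to v$, then $v$ is not an ancestor of $u$.
- **(A2)** If $u\ast\!\!\to v$, then no undirected edge is incident to $v$.

By (A1), a proper descendant of $v$ has fewer descendants than $v$. An ancestral graph is *maximal*, or a MAG, if any two nonadjacent vertices are $m$-separated by some set.

**Markov Equivalence.** Two MAGs on the same vertices are *Markov equivalent* if they have the same $m$-separations. Separation of sets is defined pairwise, so only pairs of vertices need to be considered.

**Definition 2.1.** *A path $\langle x,q_1,\dots,q_p,b,y\rangle$ with $p\ge1$ is* discriminating *for $b$ if $x$ and $y$ are nonadjacent and each $q_i$ is both a collider on the path and a parent of $y$.*

## 3 HISTORY

The earliest characterization concerns paths that are discriminating in both graphs.

**Theorem 3.1** (SRC [Spirtes and Richardson, 1997]). *Two MAGs are Markov equivalent exactly when they share their adjacencies and unshielded colliders, and every path that is discriminating for a vertex $b$ in both has $b$ as a collider in both or in neither.*

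Yao and Mooij [2025] give a recent account of its proof, with small modifications that cover a larger class of graphs. One takes a shortest $m$-connecting path and finds a discriminating subpath for each shielded triple on it. One then rules out circular dependencies among these subpaths, assigns orders to the triples, and transfers their collider status by induction on the order. Finally, one transfers the directed paths from the colliders to the conditioning set. In that account, sufficiency occupies Proposition 3 and Lemmas 13–24, of which Lemmas 15–18 serve to make the order well defined.

Ali et al. [2009] use *colliders with order* as the criterion itself and obtain a polynomial-time test. Their proof extends over their Sections 3.3–3.10. Hu and Evans [2020] give a criterion by parametrizing sets and derive its sufficiency from the SRC.

A second line of work uses *minimal* collider paths, those for which no proper shortening is a collider path.

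**Theorem 3.2** ([Zhao et al., 2005]). *Two MAGs are Markov equivalent exactly when their minimal collider paths coincide.*

We quote this statement from Wienöbst et al. [2022] and have not compared our argument with its original proof. Meek and Sadeghi [2026] extend it to the much wider class of separable graphs, by an argument that involves discriminating inducing walks.

The theorem to be proved here is the following.

**Theorem 3.3** (Constructive-SRC [Wienöbst et al., 2022, Theorem 4.2]). *MAGs $G_1$ and $G_2$ on the same vertices are Markov equivalent exactly when*

- *(I) their adjacencies coincide,*
- *(II) their unshielded colliders coincide, and*
- *(III) whenever one of them has a discriminating path $\langle x,\dots,b,y\rangle$ with $b\leftrightarrow y$, the other does not contain $b\to y$.*

Several ingredients of our proof are known, although all are proved below.

- Fact 4.1 is contained in Lemma 2.2 of Ali et al. [2009], and Fact 4.3(a) is a variant of their Lemma 2.4. Fact 4.3(b) is standard; compare Richardson and Spirtes [2002] and the proof of Proposition 3.3 in Hu and Evans [2020].
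- The way Lemma 4.4 finds a discriminating path comes from the earlier proofs; see Lemma 3.10 of Ali et al. [2009].
- The conclusion of Lemma 4.5 is another way of saying that the minimal collider paths coincide, as in Theorem 3.2.
- Step 2 of the main proof follows the outline of the last stage of Spirtes and Richardson's argument; see Lemmas 22 and 23 of Yao and Mooij [2025].
- The necessity argument is that of Wienöbst et al. [2022].

Our contribution is the induction in Lemma 4.5, which runs over both graphs at once and replaces the theory of orders, together with the reduction of both transfer steps to Lemma 4.4.

## 4 A SHORT PROOF OF THE CONSTRUCTIVE-SRC

We first record two facts about a single ancestral graph.

**Fact 4.1.** *If $a\ast\!\!\to b\to c$ and $a$ is adjacent to $c$, then $a\ast\!\!\to c$. If moreover $a\to b$, then $a\to c$.*

*Proof.* The edge $a-c$ would violate (A2), and $c\to a$ would violate (A1). If $a\to b$, then (A1) also excludes $a\leftrightarrow c$. □

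**Definition 4.2.** *Let $x,y\notin Z$ and put $S=Z\cup\{x,y\}$. A path between $x$ and $y$ is* admissible *given $Z$ if none of its non-colliders is in $Z$ and all its colliders are in $An(S)$.*

Every $m$-connecting path is admissible.

**Fact 4.3.** *Let $\pi$ be an admissible path between $x$ and $y$ given $Z$.*

- *(a) A path between $x$ and $y$ is admissible if it has no non-collider in $Z$ and each of its vertices lies on $\pi$ or in $An(S)$.*
- *(b) Some path between $x$ and $y$ is $m$-connecting given $Z$.*

*Proof.* (a) Let $v$ be a collider of the new path that lies on $\pi$. We need $v\in An(S)$, which is clear if $v$ is a collider of $\pi$. Otherwise an edge of $\pi$ has a tail at $v$, and by (A2) it is directed out of $v$. Follow $\pi$ in this direction. By (A2), the edges keep pointing forward until we reach a collider or an endpoint of $\pi$. Hence $v\in An(S)$.

(b) Choose $\pi$ among the admissible paths so as to minimize the sum of $|De(c)|$ over its colliders $c$. Suppose a collider $c$ is not in $An(Z)$. Then some directed path leads from $c$ to $x$ or $y$ and avoids $Z$. Let $u$ be its first vertex after $c$ that lies on $\pi$, and replace $\pi(c,u)$ by the directed path from $c$ to $u$. The result is admissible, since every vertex of this directed path is in $An(S)\setminus Z$. Now $c$ is no longer a collider, and only its proper descendant $u$ can have become one. The sum has decreased, a contradiction. □

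In the next two lemmas, $G_1$ and $G_2$ are MAGs satisfying (I)–(III), and $G,H$ denote these graphs in either order. By (I), they have the same paths.

**Lemma 4.4** (Bypass). *Let $k\ge1$. Suppose that $\langle v_0,\dots,v_k,w\rangle$ is a collider path in $H$, that $\langle v_0,\dots,v_k\rangle$ is a collider path in $G$, and that $G$ contains $v_k\to w$ but not $w\to v_{k-1}$. Then, for some $j<k$, the sequence $\langle v_0,\dots,v_j,w\rangle$ is a collider path in $G$ with an arrowhead at $w$.*

*Proof.* Let $j$ be the largest index such that $j=0$ or $v_j$ is not a parent of $w$ in $G$. Then $j<k$, and $v_{j+1},\dots,v_k$ are parents of $w$ in $G$.

Suppose $v_j$ and $w$ are nonadjacent. Let $\ell>j$ be the least index with $w\ast\!\!\to v_\ell$ in $H$; it exists because $k$ is such an index. For $j<i<\ell$ we have $v_i\to w$ in $H$, by (I) and (A2).

- If $\ell=j+1$, then $\langle v_j,v_\ell,w\rangle$ is an unshielded collider in $H$.
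- If $\ell>j+1$, then $\langle v_j,\dots,v_\ell,w\rangle$ is discriminating in $H$. Moreover, $v_\ell\leftrightarrow w$ in $H$, by Fact 4.1 applied to $v_\ell\ast\!\!\to v_{\ell-1}\to w$.

Since $v_\ell\to w$ in $G$, the first case contradicts (II) and the second contradicts (III).

Thus $v_j$ and $w$ are adjacent. In $G$, their edge has an arrowhead at $w$. For $j=k-1$ this follows from the hypothesis and (A2). For $j<k-1$ it follows from Fact 4.1 applied to $v_j\ast\!\!\to v_{j+1}\to w$. Finally, if $j>0$, then $v_j$ is not a parent of $w$, so $v_j\leftrightarrow w$ and $v_j$ remains a collider. □

**Lemma 4.5.** *Every collider path of $G_1$ or $G_2$ has a shortening that is a collider path in both graphs.*

*Proof.* Let $\pi=\langle v_0,\dots,v_t\rangle$ be a collider path in $H$. We use induction on $t$, for both graphs at once. The case $t=1$ is (I), so let $t\ge2$. If a proper shortening of $\pi$ is a collider path in either graph, we apply the induction hypothesis to it. We may therefore assume:

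> (†) No proper shortening of $\pi$ is a collider path in $G$ or in $H$.

In particular, $v_0$ and $v_t$ are nonadjacent. We show that $\pi$ itself is a collider path in $G$.

*Splitting the path.* Some inner vertex lies outside $An_H(\{v_0,v_t\})$. Otherwise $\pi$ would be admissible in $H$ given every set avoiding its endpoints, and Fact 4.3(b) would contradict maximality. Among these vertices, let $v_k$ have the fewest descendants in $H$. Then no child of $v_k$ in $H$ lies on $\pi$. By (A2), every edge of $H$ between $v_k$ and another vertex of $\pi$ has an arrowhead at $v_k$.

By induction, $\pi(v_0,v_k)$ and $\pi(v_k,v_t)$ have shortenings that are collider paths in both graphs. Joined at $v_k$, they form a collider path in $H$, which equals $\pi$ by (†). Hence every inner vertex of $\pi$ other than $v_k$ is a collider in $G$.

*The remaining vertex.* Suppose $v_k$ is a non-collider in $G$. Then at least one of $v_{k-1},v_{k+1}$ is its child in $G$. Indeed, if neither is, then one of the two edges of $\pi$ at $v_k$ is undirected, and by (A2) so is the other. By (A2) again, $v_{k-1}$ and $v_{k+1}$ are non-colliders in $G$, so they are the endpoints. Thus $\pi$ is an unshielded collider in $H$ but not in $G$, contrary to (II).

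Of these one or two children, choose one with the fewest descendants in $G$. After reversing $\pi$ if necessary, it is $v_{k+1}$. The edge $v_{k+1}\to v_{k-1}$ is absent from $G$, since by Fact 4.1 it would make $v_{k-1}$ a child of $v_k$ with fewer descendants. Lemma 4.4 therefore applies with $w=v_{k+1}$. It gives $j<k$ such that
$$\langle v_0,\dots,v_j,v_{k+1},\dots,v_t\rangle$$
is a collider path in $G$. This contradicts (†). □

*Proof of Theorem 3.3.* **Sufficiency.** Assume (I)–(III), and let $x$ and $y$ be $m$-connected given $Z$ in one of the graphs, $G$. Let $H$ be the other graph and put $S=Z\cup\{x,y\}$. Among the admissible paths between $x$ and $y$ in $G$, choose $\pi$ of minimum *weight*
$$\sum_{v\text{ on }\pi}|De_G(v)|.$$
By Fact 4.3(a), this choice has the following consequence.

> (‡) In $G$, every lighter path between $x$ and $y$ whose vertices lie on $\pi$ or in $An_G(S)$ has a non-collider in $Z$.

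We show in two steps that $\pi$ is admissible in $H$. By Fact 4.3(b), this proves sufficiency.

*Step 1: $\pi$ has the same colliders in both graphs.* Consider a subpath of $\pi$ that has both ends outside $Z$ and is a collider path in one of the graphs. Replacing it by the shortening from Lemma 4.5 gives a path that has no non-collider in $Z$ in the graph $G$. By (‡), no vertex was dropped, so the subpath is a collider path in both graphs.

Cutting $\pi$ at its non-colliders in $G$ produces such subpaths. Hence every collider of $\pi$ in $G$ is a collider in $H$. It follows that the non-colliders in $H$ also lie outside $Z$, and cutting at them proves the converse.

*Step 2: every collider $c$ of $\pi$ lies in $An_H(S)$.* We may assume $c\notin S$. Take a shortest directed path $c=c_0\to c_1\to\dots\to c_r$ from $c$ to $S$ in $G$, and write $d=c_1$. We show that this path is also directed from $c$ to $c_r$ in $H$.

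Suppose that $d\ast\!\!\to c$ in $H$. After exchanging $x$ and $y$ if necessary, $d$ is not on $\pi(x,c)$. Let $s$ be the last non-collider of $\pi$ before $c$; note that $s\notin Z$. By Step 1, $\pi(s,c)$ is a collider path in both graphs, and appending $d$ gives a collider path in $H$. By (A1), $d$ is not a parent in $G$ of the vertex preceding $c$. So Lemma 4.4 applies. Prefixing its path with the part of $\pi$ up to $s$, we obtain a path $\pi_x$ from $x$ to $d$ in $G$. It leaves $\pi$ before $c$ by a single edge with an arrowhead at $d$, and it has no inner non-collider in $Z$. We extend it to $y$ as follows.

- If $d$ lies on $\pi(c,y)$, continue along $\pi$ from $d$ to $y$. If $d\in Z$, then $d$ was a collider on $\pi$ and remains one.
- Otherwise $d$ is not on $\pi$. Construct $\pi_y$ from $y$ to $d$ in the same way and join the two paths at $d$, which becomes a collider.

In both cases we get a path between $x$ and $y$ in $G$ with no non-collider in $Z$. It omits $c$, and its only possible new vertex is $d$, which lies in $An_G(S)$ and has fewer descendants than $c$. This contradicts (‡).

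Hence the edge between $c_0$ and $c_1$ has a tail at $c_0$ in $H$, and (A2) gives $c_0\to c_1$. For $0<i<r$, the vertices $c_{i-1}$ and $c_{i+1}$ are nonadjacent, since otherwise Fact 4.1 would give a shorter directed path in $G$. By (II) and (A2), the edge $c_{i-1}\to c_i$ in $H$ therefore forces $c_i\to c_{i+1}$ in $H$. Thus $c\in An_H(S)$.

**Necessity.** Let the graphs be Markov equivalent, and call them $G,H$ in either order. In a MAG, two vertices are adjacent exactly when no set $m$-separates them. This gives (I).

Let $\langle x,q_1,\dots,q_p,b,y\rangle$ be an unshielded collider of $G$ (with $p=0$), or a discriminating path of $G$ with $b\leftrightarrow y$. In the latter case $b$ is also a collider, because $b\to q_p\to y$ would violate (A1). Choose $Z$ that $m$-separates $x$ and $y$.

All $q_i$ lie in $Z$: if $q_i$ were the first exception, $\langle x,q_1,\dots,q_i,y\rangle$ would be $m$-connecting. Consequently $b\notin Z$, since otherwise the whole path would be $m$-connecting. So $\langle x,q_1,\dots,q_p,b\rangle$ is $m$-connecting given $Z$ in $G$, and $H$ has an $m$-connecting path $\rho$ from $x$ to $b$ given $Z$.

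Since $Z$ also $m$-separates $x$ and $y$ in $H$, the vertex $y$ is not on $\rho$, and appending $y$ to $\rho$ does not give an $m$-connecting path. As $b\notin Z$, it must be a collider on the extended path. Hence $y\ast\!\!\to b$ in $H$, which proves (III). For $p=0$, exchanging $x$ and $y$ also gives $x\ast\!\!\to b$ in $H$, which proves (II). □

## 5 RELATED CRITERIA

Section 4 did not use the two older criteria, and both now follow from it.

*Proof of Theorem 3.1.* On a discriminating path, Fact 4.1 applied to $b\ast\!\!\to q_p\to y$ gives $b\to y$ or $b\leftrightarrow y$. As seen above, $b$ is a collider exactly in the second case. So (I)–(III) imply the conditions of the SRC, which are therefore necessary.

Conversely, the sufficiency proof uses (III) only once, for the path $\langle v_j,\dots,v_\ell,w\rangle$ in Lemma 4.4. That path is discriminating in both graphs, and $v_\ell$ is a collider on it in $H$ but not in $G$. The conditions of the SRC thus give the same contradiction, and the rest of the proof is unchanged. □

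*Proof of Theorem 3.2.* Let $G$ and $H$ be Markov equivalent, so that Lemma 4.5 applies. A minimal collider path of $G$ is then a collider path of $H$. It is minimal there too, because a proper shortening that is a collider path in $H$ would yield one in $G$.

Conversely, suppose the minimal collider paths coincide. Those with two and three vertices give (I) and (II). A discriminating path $\langle x,q_1,\dots,q_p,b,y\rangle$ with $b\leftrightarrow y$ in $G$ is a collider path, so one of its shortenings is a minimal collider path. That shortening ends in $b,y$, because $x$ is not adjacent to $y$ and each $q_i$ is a parent of $y$. It is a collider path in $H$ as well, so $H$ does not contain $b\to y$. Hence (III) holds, and Theorem 3.3 applies. □

## 6 CONCLUSIONS

We have proved the constructive-SRC for all MAGs from the definition of $m$-separation. In the sufficiency proof, discriminating paths occur only in Lemma 4.4, and maximality is used only to find the splitting vertex in Lemma 4.5. The criterion behind the cubic-time test of Wienöbst et al. [2022] can therefore be verified without any earlier characterization of Markov equivalence. We leave open whether the same splitting argument shortens the proofs for $\sigma$-MAGs [Yao and Mooij, 2025] and separable graphs [Meek and Sadeghi, 2026].
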